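# Control Energy of Leading Cruise Control in Mixed Traffic Flow: Exact Growth Rate, Critical Horizon, and Heterogeneous Drivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Leading Cruise Control (LCC), one connected and autonomous vehicle (CAV) steers the $n$ human-driven vehicles (HDVs) behind it. The linearized, delay-free model is known to be controllable for generic parameters. This paper quantifies that result by determining the growth of the energy $E_n(T)$ needed to reach the hardest unit target from equilibrium in time $T$. For identical drivers satisfying the controllability condition, we prove that $\log E_n(T)=2nI(T/n)+O(\log n)$ uniformly in $T\ge 1/n$, where $I$ is given by a planar obstacle problem. At a fixed horizon the growth is superexponential, of order $(cn/T)^{4n}$ up to polynomial factors, with an explicit $c$. The rate $I$ decreases strictly until the time per vehicle reaches an explicit critical value, and then stays at a positive constant. The same law holds with error $o(n)$ for well-mixed strings of finitely many driver types without pole–zero cancellation. It also holds almost surely for independent drivers whose common parameter law has a bounded, compactly supported density.

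## I. Introduction

A human driver reacts to the vehicle in front, so a CAV can act on the traffic behind it through its own motion. Wang, Zheng, Chen, Xu and Li [1] formalized this idea as LCC. Their main theorem states that the linearized string of one CAV and $n$ identical HDVs is controllable whenever the car-following coefficients satisfy

$$\Delta:=\alpha_1-\alpha_2\alpha_3+\alpha_3^2\neq0. \tag{1}$$

Related results cover mixed platoons at intersections [2], strings with several CAVs [3], and the stabilizability of heterogeneous ring roads [4]. These results are qualitative, and give no bound on the input required.

### A. Control Difficulty of LCC

From Gramians computed at three fixed horizons, the authors of [1] inferred that the control energy grows exponentially with $n$. They left a precise quantification open [1, Remark 3].

To our knowledge, existing Gramian estimates do not answer this question. The eigenvalue-clustering bounds of [5], [6] are one-sided and concern diagonalizable discrete-time systems, whereas identical HDVs produce Jordan blocks of size at least $n$. Exponential growth along paths was studied in [7] for scalar nodes and a single target. The fast-control asymptotics of Seidman [8], recently refined by Trélat and Zuazua [9], let $T\to0$ at fixed dimension.

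Our proofs use the moment method [10] and two ideas from the Beurling–Malliavin multiplier problem. The first is the least superharmonic majorant, as used by Koosis [11]. The second is the construction of multipliers from Hörmander's $\bar\partial$ estimate, due to Bourgain and developed by Cohen [12]. A residue formula for the vehicle string connects these tools to the Gramian.

### B. Contributions

All results concern the linearized model, without delays or input constraints.

- We determine the control energy up to a polynomial factor, for all $T\ge1/n$, for identical drivers satisfying (1). For finitely many driver types without pole–zero cancellation, the additional error is controlled by how evenly the types are mixed (Theorem 3).
- We identify a critical horizon $\tau_*n$. Beyond it, extra time does not improve the exponential rate, while shortening it by a fixed fraction costs an exponential factor. Exponential growth, as suggested in [1], holds exactly when the horizon grows at least linearly in $n$ (Theorem 2 and Corollary 1).
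- We obtain the almost sure rate for independent drivers with a bounded, compactly supported parameter density. The ranges of the poles and zeros may overlap, so near-cancellations are allowed (Theorem 4).

Section II gives the model, and Section III treats controllability. Section IV proves the energy law. Section V discusses special cases, and Section VI concludes. The obstacle problem is analyzed in the Appendix.

## II. Modeling Framework for Heterogeneous LCC

### A. Linearized Dynamics

The CAV has index $0$. The spacing and velocity errors of HDV $i=1,\dots,n$ satisfy

$$\dot{\tilde s}_i=\tilde v_{i-1}-\tilde v_i,\qquad \dot{\tilde v}_i=\alpha_{i1}\tilde s_i-\alpha_{i2}\tilde v_i+\alpha_{i3}\tilde v_{i-1}. \tag{2}$$

Each parameter triple lies in $\mathcal A=\{\alpha_1>0,\ \alpha_2>\alpha_3>0\}$. The transfer function of HDV $i$ is $\varphi_i/\gamma_i$, where

$$\varphi_i(z)=\alpha_{i3}z+\alpha_{i1},\qquad \gamma_i(z)=z^2+\alpha_{i2}z+\alpha_{i1}.$$

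The position error $q_0$ of the CAV satisfies $\gamma_0(d/dt)q_0=u$. We treat the two scenarios of [1] together. In free-driving LCC (FD-LCC), $\gamma_0(z)=z^2$. In car-following LCC (CF-LCC), with the head vehicle at equilibrium, $\gamma_0$ is a fixed monic quadratic with positive coefficients. With $\tilde v_0=\dot q_0$, the state is

$$x=[-q_0,\tilde v_0,\tilde s_1,\tilde v_1,\dots,\tilde s_n,\tilde v_n]^{\mathsf T},$$

and the model has the form $\dot x=Ax+Bu$.

### B. Driver Populations

A population is a probability measure $\mu$ with compact support in $\mathcal A$. Let $Z$ and $\Lambda$ be the sets of roots of $\varphi$ and $\gamma$, respectively, over this support. Both are compact subsets of the open left half-plane. Define

$$a(z)=\int\log|\varphi(z)|\,d\mu,\qquad \ell(z)=\int\log|\gamma(z)|\,d\mu,\qquad m=\min(a,\ell).$$

*Case A: finitely many types.* The measure $\mu$ gives weights $\mu_k>0$ to finitely many triples, and $Z\cap\Lambda=\emptyset$. The HDVs form any sequence of these types. If $N_k(i)$ counts the vehicles of type $k$ among the first $i$, we set

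$$D_n=\max_{i\le n}\max_k|N_k(i)-i\mu_k|.$$

Thus $D_n=0$ for identical drivers, and $D_n=O(1)$ for a periodic order with frequencies $\mu_k$. We call the string *well mixed* if $D_n=o(n)$.

*Case B: random drivers.* The triples are independent with law $\mu$, and $\mu$ has a bounded density. Since $\alpha_1$ enters additively, Fubini's theorem gives, for all $z\in\mathbb C$ and $t>0$,

$$\mu\{|\varphi(z)|\le t\}+\mu\{|\gamma(z)|\le t\}+\mu\{|\Delta|\le t\}\le Ct. \tag{3}$$

Replacing $\log|\cdot|$ by $\log\max(|\cdot|,t)$ therefore changes $a$ and $\ell$ by at most $Ct$. In particular, both functions are finite and continuous in Case B.

Throughout, $n\ge2$, and the constants $C,c>0$ depend only on $\mu$ and $\gamma_0$. Since $a-\ell\to-\infty$ at infinity, we can fix $R$ such that the disc $|z|<R-1$ contains $Z$, $\Lambda$, $\{a\ge\ell\}$ and the roots of $\gamma_0$.

## III. Controllability of LCC Systems

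**Definition 1 (Control energy).** Let

$$W_n(T)=\int_0^Te^{At}BB^{\mathsf T}e^{A^{\mathsf T}t}\,dt,\qquad E_n(T)=1/\lambda_{\min}(W_n(T)).$$

Thus $E_n(T)$ is the largest, over unit targets, of the least value of $\int_0^Tu^2\,dt$ needed to reach the target from $x=0$. It is nonincreasing in $T$. The other metric used in [1], $\operatorname{Tr}W_n(T)^{-1}$, lies between $E_n(T)$ and $(2n+2)E_n(T)$, so our estimates apply to it as well.

We use the position errors $q_i=q_{i-1}-\tilde s_i$ and the state $y=[q_0,\dot q_0,\dots,q_n,\dot q_n]^{\mathsf T}$. This change of coordinates and its inverse have norm $O(n)$. Put

$$Q=\gamma_1\cdots\gamma_n,\qquad \chi=\gamma_0Q,\qquad P_i=\varphi_1\cdots\varphi_i\,\gamma_{i+1}\cdots\gamma_n,$$

so that $P_0=Q$. The transfer function from $u$ to $q_i$ is $P_i/\chi$.

For $\xi\in\mathbb C^{2n+2}$, the impulse response of $\xi^{\mathsf T}y$ is therefore $h_p$, where

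$$p=\sum_{i=0}^n(\xi_{i0}+\xi_{i1}z)P_i,\qquad h_p(t)=\frac1{2\pi\mathrm i}\oint\frac{p(z)}{\chi(z)}e^{zt}\,dz. \tag{4}$$

Unmarked contours are large circles. Write $\|\cdot\|$ for the norm of $L^2(0,T)$, and $\mathcal P$ for the polynomials of degree at most $2n+1$.

The Hermitian form of the Gramian in the coordinates $y$ is $\|h_p\|^2$. Hence the system is controllable exactly when $\xi\mapsto p$ is a bijection onto $\mathcal P$. In that case,

$$\log E_n(T)=2\log\mathcal E+O(\log n),\qquad \mathcal E:=\sup_{\xi\ne0}\frac{|\xi|}{\|h_p\|}. \tag{5}$$

The next lemma recovers $\xi$ from $p$.

**Lemma 1 (Residue formula).** For $0\le j\le n$, put $j'=\max(j,1)$. Let $\mathcal C$ be a cycle with winding number one about the roots of $\gamma_{j'},\dots,\gamma_n$ and zero about the roots of $\varphi_1,\dots,\varphi_j$. Then

$$\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{p\,dz}{\gamma_{j'}P_j}=\xi_{j1},\qquad
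\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{zp\,dz}{\gamma_{j'}P_j}=\xi_{j0}-\alpha_{j'2}\xi_{j1}+\alpha_{j+1,3}\xi_{j+1,1},$$

where the last term is absent for $j=n$.

*Proof.* Insert (4). For $i<j$,

$$\frac{P_i}{\gamma_{j'}P_j}=\frac{\gamma_{i+1}\cdots\gamma_{j-1}}{\varphi_{i+1}\cdots\varphi_j}.$$

All poles of this function have winding number zero, so these terms contribute nothing. For $i\ge j$,

$$\frac{P_i}{\gamma_{j'}P_j}=\frac1{\gamma_{j'}}\prod_{k=j+1}^i\frac{\varphi_k}{\gamma_k}=O(z^{-2-(i-j)}).$$

Here all poles have winding number one, so each term contributes its coefficient of $1/z$ at infinity. Only $i=j$ contributes to the first integral, and only $i=j,j+1$ to the second. Reading off these coefficients gives the formulas. ∎

**Theorem 1.** For arbitrary triples in $\mathcal A$, the FD-LCC and CF-LCC systems are controllable if and only if

$$\alpha_{i1}^2-\alpha_{j2}\alpha_{i1}\alpha_{i3}+\alpha_{j1}\alpha_{i3}^2\ne0\qquad\text{for all }1\le i\le j\le n. \tag{6}$$

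*Proof.* Condition (6) says that $\varphi_i$ and $\gamma_j$ have no common root when $i\le j$. If it holds, the cycles in Lemma 1 exist, so $p=0$ implies $\xi=0$.

Conversely, suppose that $\varphi_i$ and $\gamma_j$ share a root, with $i\le j$. Every $P_k$ contains one of these two factors. Hence every $p$ in (4) vanishes at that root, and $\xi\mapsto p$ is not onto. ∎

**Remark 1.** Theorem 1 is the classical cancellation rule for series connections [13], written for LCC; compare the ring-road condition in [4]. For identical drivers it reduces to (1). It also shows that the assumption $Z\cap\Lambda=\emptyset$ in Case A is necessary for controllability at all sizes if every type recurs. The new results are the quantitative ones that follow.

## IV. Control Energy at Different Sizes and Horizons

### A. The Rate Function

**Definition 2 (Rate function).** For $\tau>0$, let

$$\Psi_\tau(z)=\begin{cases}\ell(z)-\tau\operatorname{Re}z,&\operatorname{Re}z\ge0,\\ \ell(-z),&\operatorname{Re}z\le0.\end{cases}$$

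Let $V_\tau$ be the pointwise infimum of the superharmonic functions on $\mathbb C$ that majorize $\Psi_\tau$. Define

$$\Sigma=\big(\Lambda\cup\{a\ge\ell\}\big)\cap\big(Z\cup\{a\le\ell\}\big),\qquad I(\tau)=\max_\Sigma\,(V_\tau-m).$$

The set $\Sigma$ is compact, and $m$ is finite and continuous near it. In Case A we have $\Sigma=\{a=\ell\}$, which avoids $Z\cup\Lambda$. For identical drivers, $\Sigma$ is the unit-gain curve $|\varphi|=|\gamma|$.

We also define

$$\theta(\omega)=\int\frac{2\alpha_2(\alpha_1+\omega^2)}{(\alpha_1-\omega^2)^2+\alpha_2^2\omega^2}\,d\mu,\qquad \tau_*=\max_{\omega\in\mathbb R}\theta(\omega),\qquad \bar\tau=\tau_*+1. \tag{7}$$

Here $\theta$ is the mean group delay of the all-pass filter $\gamma(-z)/\gamma(z)$. Let $\nu$ be the $\mu$-average of the counting measure of the two roots of $\gamma$, so that $\ell(z)=\int\log|z-\lambda|\,d\nu(\lambda)$.

**Lemma 2 (Least majorant).** The following statements hold.

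1. $V_\tau$ is finite, superharmonic and $(C+\tau)$-Lipschitz. It is convex and nonincreasing in $\tau$.
2. If $\tau\ge\tau_*$, then $V_\tau=\Psi_\tau$. If $\tau<\tau_*$, then $V_\tau>\Psi_\tau$ throughout $\operatorname{Re}z<0$.
3. Uniformly for $|z|\le R$ and $0<\tau\le\bar\tau$, we have $V_\tau(z)=2\log\frac8{e\tau}+O(\tau)$.
4. Suppose that $\alpha_2^2\ge3\alpha_1$ on the support of $\mu$ and that $\tau<\tau_*$. There is $b>0$ such that, with the principal root $r(z)=\sqrt{z^2+b^2}$,
$$\tau=2\int\frac{d\nu(\lambda)}{r(\lambda)},\qquad V_\tau(z)=\int\log|r(z)+r(\lambda)|\,d\nu(\lambda)-\frac\tau2\operatorname{Re}\big(z+r(z)\big). \tag{8}$$

The proof is in the Appendix.

**Theorem 2.** In Cases A and B, the function $I$ is convex, and it is strictly decreasing on $(0,\tau_*]$. For $\tau\ge\tau_*$ it equals

$$I_*=\max_{z\in\Sigma,\ \operatorname{Re}z<0}\big(\ell(-z)-m(z)\big)>0. \tag{9}$$

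With $\kappa=\exp(\min_\Sigma m)$, we have

$$I(\tau)=2\log\frac8{e\tau}-\log\kappa+O(\tau)\qquad(\tau\to0). \tag{10}$$

*Proof.* Take a segment from a point of $\Lambda$ to a point of $Z$. The two closed sets defining $\Sigma$ cover it, and each meets it. By connectedness, $\Sigma$ meets the open left half-plane.

At such points, $\Psi_\tau(z)=\ell(-z)>\ell(z)\ge m(z)$. At points of $\Sigma$ with $\operatorname{Re}z\ge0$, we have $a=\ell$, so $\Psi_\tau-m\le0$. Lemma 2(2) now gives (9), with the maximum attained at some $z_*$ with $\operatorname{Re}z_*<0$.

For $\tau<\tau_*$, the same lemma gives $I(\tau)\ge V_\tau(z_*)-m(z_*)>I_*$. As a maximum of convex functions, $I$ is convex, so it is strictly decreasing on $(0,\tau_*]$. Finally, (10) follows from Lemma 2(3). ∎

### B. Point Evaluation

By Lemma 1, estimating $\mathcal E$ reduces to estimating

$$M(w)=\sup_{0\ne p\in\mathcal P}\frac{|p(w)|}{\|h_p\|}.$$

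We use the following form of Hörmander's theorem, in which integrals are with respect to area.

**Lemma 3 ([14, Theorem 4.4.2]).** Let $\phi$ be subharmonic on $\mathbb C$, and let $\int|g|^2e^{-2\phi}<\infty$. Then $\bar\partial f=g$ has a locally square-integrable solution with

$$\int|f|^2e^{-2\phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-2\phi}.$$

**Lemma 4 (Evaluation bounds).** Let $|w|\le R$, $\tau=T/n$, and

$$\delta=\log n+\sup_{\operatorname{Re}z\ge0}\big|\log|Q(z)|-n\ell(z)\big|.$$

If $1/n\le T\le\bar\tau n$, then

$$M(w)\le e^{C\delta}\big(e^{nV_\tau(w)}+|Q(w)|\big), \tag{11}$$

$$e^{nV_\tau(w)}\le e^{C\delta}\big(M(w)+|Q(w)|\big). \tag{12}$$

For every $T>0$ and $\operatorname{Re}w<0$,

$$M(w)\ge|w|^2e^{n\ell(-w)-C\delta}. \tag{13}$$

*Proof.* Suppose first that $1/n\le T\le\bar\tau n$. For entire $F$ and $d\in\{-1,0,1\}$, put

$$[F]_d=\sup_z|F(z)|(1+|z|)^{-d}e^{-T(\operatorname{Re}z)_+}.$$

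If $F(z_0)=0$, $|z_0|\le R$ and $d\in\{0,1\}$, then

$$[F/(z-z_0)]_{d-1}\le Cn[F]_d. \tag{14}$$

Outside the disc $|z-z_0|<1/n$ this bound is immediate. Inside, it follows from the maximum modulus principle, since the weights vary there by a bounded factor.

For $k\in L^2(0,T)$ and $K(z)=\int_0^Te^{zt}k(t)\,dt$, formula (4) gives

$$\int_0^Th_pk\,dt=\frac1{2\pi\mathrm i}\oint\frac{pK}{\chi}\,dz. \tag{15}$$

Also, for every entire $G$ with $G(w)=1$ and every $p\in\mathcal P$,

$$\frac1{2\pi\mathrm i}\oint\frac p\chi\cdot\frac{\chi G-\chi(w)}{z-w}\,dz=p(w). \tag{16}$$

This is Cauchy's formula, because the term containing $\chi(w)$ is $O(z^{-2})$ at infinity.

*Step 1: proof of (11).* Put $\tau'=\tau(1-1/n)$. By convexity and Lemma 2(3),

$$n\big(V_{\tau'}(w)-V_\tau(w)\big)\le2\big(V_{\tau/2}(w)-V_\tau(w)\big)\le C. \tag{17}$$

The function $\phi=-nV_{\tau'}$ is subharmonic and $Cn$-Lipschitz. Choose a smooth cutoff $0\le\eta\le1$, supported in $|z-w|\le1/n$ and equal to one on $|z-w|\le1/(2n)$, with $|\nabla\eta|\le Cn$.

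Apply Lemma 3 to $g=\bar\partial\eta/(z-w)$. The solution $f$ is holomorphic near $w$, so $H=\eta-(z-w)f$ is entire with $H(w)=1$. Moreover,

$$\int|H|^2e^{-2\phi}(1+|z|)^{-6}\le Cn^2e^{-2\phi(w)}.$$

The mean value inequality on discs of radius $1/n$ gives

$$|H(z)|\le Cn^2(1+|z|)^3e^{\phi(z)-\phi(w)}.$$

We have $V_{\tau'}\ge\Psi_{\tau'}$, and $|Q(z)|\le|Q(-z)|$ for $\operatorname{Re}z\le0$. Together with (17), this yields

$$|\chi(z)H(z)|\le e^{C\delta+nV_\tau(w)}(1+|z|)^5e^{n\tau'(\operatorname{Re}z)_+}.$$

To remove the polynomial growth, take

$$\sigma(z)=\frac{e^{\epsilon z}-1}{\epsilon z},\qquad \epsilon=\frac1{(5+R)n^2}.$$

Then $n\tau'+5\epsilon\le T$, $|\sigma(w)|\ge1/4$, and $|\sigma(z)|\le Cn^2(1+|z|)^{-1}e^{\epsilon(\operatorname{Re}z)_+}$. Hence $G=H\sigma^5/\sigma(w)^5$ satisfies $G(w)=1$ and $[\chi G]_0\le e^{C\delta+nV_\tau(w)}$.

By (14), the entire function $K=(\chi G-\chi(w))/(z-w)$ satisfies

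$$[K]_{-1}\le e^{C\delta}\big(e^{nV_\tau(w)}+|Q(w)|\big).$$

By the Paley–Wiener and Plancherel theorems, $K$ is the transform of some $k\in L^2(0,T)$ with $\|k\|\le C[K]_{-1}$. Equations (15) and (16) give $p(w)=\int_0^Th_pk\,dt$. The Cauchy–Schwarz inequality proves (11).

*Step 2: proof of (12).* By the Riesz representation theorem, there is $k$ with $\|k\|=M(w)$ and $\int_0^Th_pk\,dt=p(w)$ for all $p\in\mathcal P$. Let $K$ be its transform, and let $S=(\chi-\chi(w))/(z-w)$.

By (15), and by (16) with $G=1$, we have $\oint p(K-S)/\chi\,dz=0$ for all $p\in\mathcal P$. Division by $\chi$ extends this identity to all polynomials $p$, so $(K-S)/\chi$ has no poles. Consequently,

$$\chi(w)+(z-w)K=\chi H,\qquad H:=1+(z-w)\frac{K-S}\chi,$$

where $H$ is entire and $H(w)=1$.

Since $[K]_0\le\sqrt T\,M(w)$, dividing out the two roots of $\gamma_0$ by (14) gives

$$[QH]_0\le L:=Cn^3\big(M(w)+|Q(w)|\big).$$

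The entire function $Q(-z)H(z)$ is bounded in the left half-plane, because $Q(-z)/Q(z)\to1$ at infinity. Its modulus is at most $L$ on the imaginary axis. By the Phragmén–Lindelöf principle, the same bound holds in that half-plane.

It follows that $(\log L+\delta-\log|H|)/n$ is a superharmonic majorant of $\Psi_\tau$. Evaluating it at $w$ proves (12).

*Step 3: proof of (13).* Let $T>0$ be arbitrary. Take $p=z^2Q(-z)/\gamma_1(-z)$ for FD-LCC and $p=Q(-z)$ for CF-LCC. Then $p/\chi$ is stable and strictly proper. Its modulus on the imaginary axis is $1/|\gamma_1|$ or $1/|\gamma_0|$, respectively.

Plancherel's theorem gives $\|h_p\|\le C$, independently of $T$. In both cases $|p(w)|\ge c|w|^2|Q(-w)|$, which proves (13). ∎

### C. Finitely Many Driver Types

We can now prove the main result.

**Theorem 3.** Consider FD-LCC or CF-LCC in Case A. For every order of the drivers, all $n\ge2$ and all $T\ge1/n$,

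$$\big|\log E_n(T)-2nI(T/n)\big|\le C(\log n+D_n).$$

*Proof.* The system is controllable by Theorem 1. Put $\varepsilon=\log n+D_n$, and let $\gamma^{(k)}$ be the denominator of type $k$. Since $\sum_k(N_k(n)-n\mu_k)=0$,

$$\log|Q|-n\ell=\sum_k\big(N_k(n)-n\mu_k\big)\log\big|\gamma^{(k)}/\gamma^{(1)}\big|.$$

These logarithms are bounded on the closed right half-plane, so $\delta\le C\varepsilon$. On $\Sigma$, which avoids all poles and zeros, we have

$$\log|P_j|=ja+(n-j)\ell+O(D_n)=nm+O(D_n),\qquad 0\le j\le n. \tag{18}$$

The bounded open set $\{a>\ell\}$ contains $\Lambda$, and its closure avoids $Z$. Its boundary is the compact zero set $\Sigma$ of a nonconstant harmonic function, and so consists of finitely many analytic arcs. With the boundary orientation, it is an admissible cycle in Lemma 1 for every $j$.

Lemma 1 and (18) bound $|\xi|$ by $e^{C\varepsilon}\max_\Sigma|p|e^{-nm}$. Conversely, (4) and (18) bound this maximum by $e^{C\varepsilon}|\xi|$. Therefore

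$$\log\mathcal E=\max_\Sigma\,(\log M-nm)+O(\varepsilon). \tag{19}$$

Apply (13) at the maximizer $z_*$ in (9). For every $T>0$, this gives

$$\mathcal E\ge e^{nI_*-C\varepsilon}. \tag{20}$$

For $1/n\le T\le\bar\tau n$, equations (11), (12), (18) and (19) give

$$\mathcal E\le e^{C\varepsilon}\big(e^{nI(T/n)}+1\big),\qquad e^{nI(T/n)}\le e^{C\varepsilon}(\mathcal E+1).$$

The added ones can be absorbed, by $I>0$ and by (20), respectively. Thus $\log\mathcal E=nI(T/n)+O(\varepsilon)$.

For $T>\bar\tau n$ we have $I(T/n)=I_*$. The upper bound then follows from monotonicity in $T$, and the lower bound is (20). Equation (5) completes the proof. ∎

### D. Random Drivers

In Case B, poles and zeros may interlace. The cycle must then depend on the realization.

**Theorem 4.** Consider FD-LCC or CF-LCC in Case B. Almost surely,

$$\sup_{T\ge1/n}\Big|\frac1n\log E_n(T)-2I(T/n)\Big|\longrightarrow0.$$

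*Proof.* *Step 1: almost sure estimates.* Write $\operatorname{Log}t=\log\max(t,n^{-11})$. Almost surely, the following hold for all large $n$.

(i) For all $1\le i,j\le n$, the root of $\varphi_i$ is at distance at least $cn^{-4}$ from the roots of $\gamma_j$.

(ii) Uniformly for $j\le n$ and $|z|\le R$,

$$\sum_{i=1}^j\operatorname{Log}|\varphi_i(z)|=ja(z)+O(n^{2/3}),\qquad \sum_{i=1}^j\operatorname{Log}|\gamma_i(z)|=j\ell(z)+O(n^{2/3}).$$

(iii) Uniformly, every point of $Z$ is within $o(1)$ of a root of some $\varphi_i$ with $i\le\sqrt n$. Likewise, every point of $\Lambda$ is within $o(1)$ of a root of some $\gamma_i$ with $n-\sqrt n<i\le n$.

Each claim follows from the Borel–Cantelli lemma, as follows.

For (i), let $\zeta_i$ be the root of $\varphi_i$. By (3), $\mathbb P(|\gamma_j(\zeta_i)|\le n^{-4})\le Cn^{-4}$. This uses independence if $i\ne j$, and the identity $\gamma_i(\zeta_i)=\alpha_{i1}\Delta_i/\alpha_{i3}^2$ if $i=j$. The union bound over all pairs is $Cn^{-2}$.

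For (ii), the summands are $O(\log n)$ and $Cn^{11}$-Lipschitz. Their means differ from $a$ and $\ell$ by $O(n^{-11})$. Hoeffding's inequality on a net of mesh $n^{-12}$ bounds the failure probability by $Cn^{25}\exp(-cn^{1/3}/\log^2n)$.

For (iii), cover $Z$ and $\Lambda$ by finitely many discs of any fixed radius, centered in these sets. Each disc contains a root of the relevant kind with positive probability. The probability that it misses all the indicated roots is therefore exponentially small in $\sqrt n$.

Fix such a realization. By (i), the system is controllable. Put $\rho=n^{-5}$. By (ii),

$$\log|P_j(z)|\le ja(z)+(n-j)\ell(z)+o(n),\qquad |z|\le R. \tag{21}$$

Equality holds up to $o(n)$ if $z$ is at distance at least $\rho$ from all poles and zeros of the $n$ HDVs.

In particular, $\log|Q|-n\ell=o(n)$ on the circle $|z|=R$ and on the right half of the disc. This function is harmonic outside the disc and vanishes at infinity. Hence $\delta=o(n)$.

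*Step 2: upper bound.* Form a set $\Omega_n$ from $\{a\ge\ell\}$ by adding the closed discs of radius $3\rho$ about the poles of the $n$ HDVs, and then removing the open discs of radius $3\rho$ about their zeros. By (i), the added discs do not meet the removed ones.

Take the closed squares of a grid of side $\rho$ that meet $\Omega_n$, and let $\mathcal C$ be the oriented boundary of their union. This cycle has length $O(n^5)$ and stays at distance at least $\rho$ from all these poles and zeros. Its winding number is one about the poles and zero about the zeros.

Every point of $\mathcal C$ is within $\sqrt2\rho$ of $\Omega_n$ but does not belong to $\Omega_n$. It is therefore within $O(\rho)$ of both closed sets defining $\Sigma$. By compactness,

$$\max_{z\in\mathcal C}\operatorname{dist}(z,\Sigma)\to0.$$

On $\mathcal C$, equality in (21) gives $|P_j|\ge e^{nm-o(n)}$, and also $|\gamma_{j'}|\ge\rho^2$. Lemma 1 and (11) yield, for $1/n\le T\le\bar\tau n$ and $\tau=T/n$,

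$$\frac1n\log\mathcal E\le\max_{\mathcal C}\big(\max(V_\tau,\ell)-m\big)+o(1)\le\max_\Sigma\big(\max(V_\tau,\ell)-m\big)+o(1).$$

The errors are uniform in $\tau$ by Lemma 2(1). On $\Sigma$, we have $\ell\le V_\tau$ in the left half-plane and $\ell=m$ elsewhere. The last maximum is thus $I(\tau)$. Larger horizons are covered by monotonicity.

*Step 3: lower bound.* For each $z_0\in\Sigma$, we choose $w=z_0+o(1)$ such that, uniformly in $z_0$,

$$\max_j|P_j(w)|\le e^{nm(z_0)+o(n)}. \tag{22}$$

There are three cases.

- If $a(z_0)=\ell(z_0)$, take $w=z_0$ and use (21).
- If $a(z_0)<\ell(z_0)$, then $z_0\in\Lambda$. By (iii), take for $w$ a nearby root of $\gamma_i$ with $i>n-\sqrt n$. Then $P_j(w)=0$ for $j<i$, and (21) handles $j\ge i$.
- If $a(z_0)>\ell(z_0)$, then $z_0\in Z$. Take for $w$ a nearby root of $\varphi_i$ with $i\le\sqrt n$. Then $P_j(w)=0$ for $j\ge i$, and (21) handles $j<i$.

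By (4) and (22),

$$M(w)\le\mathcal E\,e^{nm(z_0)+o(n)},\qquad |Q(w)|\le e^{nm(z_0)+o(n)}.$$

With $z_0=z_*$, inequality (13) gives $\mathcal E\ge e^{nI_*-o(n)}$ uniformly in $T$. This settles $T\ge\bar\tau n$ and shows that $\mathcal E\ge1$ for large $n$.

For the remaining horizons, let $z_0$ attain $I(\tau)$. Then (12) and Lemma 2(1) give $e^{nI(\tau)}\le e^{o(n)}(\mathcal E+1)$, uniformly in $\tau$. Equation (5) completes the proof. ∎

## V. Special Cases of the Energy Law

### A. Identical Drivers

For the model of [1], the constants become

$$\varrho:=e^{I_*}=\max_{|\varphi(z)|=|\gamma(z)|}\left|\frac{\gamma(-z)}{\gamma(z)}\right|,\qquad \kappa=\min_{|\varphi(z)|=|\gamma(z)|}|\gamma(z)|.$$

With $d=4\alpha_1-\alpha_2^2$ and $t=\alpha_1+\omega^2$, we have $\theta=2\alpha_2/(t+\alpha_1d/t-d)$. Maximizing over $t\ge\alpha_1$ gives

$$\tau_*=\begin{cases}2\alpha_2/\alpha_1,&\alpha_2^2\ge3\alpha_1,\\[2pt] 2\alpha_2/(2\sqrt{\alpha_1d}-d),&\alpha_2^2<3\alpha_1.\end{cases}$$

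Theorems 2 and 3, with $D_n=0$, give the following result. Here $n^{O(1)}$ denotes a factor between $n^{-C}$ and $n^C$.

**Corollary 1.** Suppose that the drivers are identical, that (1) holds, and that $T\ge1/n$.

1. For fixed $T$, with constants allowed to depend on $T$,
$$E_n(T)=n^{O(1)}\Big(\frac{8n}{eT\sqrt\kappa}\Big)^{4n}.$$
2. If $T\le\tau n$ for a fixed $\tau<\tau_*$, then $E_n(T)/\varrho^{2n}$ grows at least exponentially.
3. If $T\ge\tau_*n$, then $E_n(T)=n^{O(1)}\varrho^{2n}$, where $\varrho>1$.

Moreover, along a sequence of horizons $T_n$, we have $\log E_n(T_n)=O(n)$ if and only if $\liminf T_n/n>0$.

**Remark 2.** At $z=\alpha_3-\alpha_2$ we have $\varphi(z)=\gamma(z)=\Delta$. Hence

$$\kappa\le|\Delta|,\qquad \varrho\ge\frac{\gamma(\alpha_2-\alpha_3)}{|\Delta|}.$$

The cost per vehicle therefore diverges as condition (1) approaches failure.

**Remark 3.** The numerical setup in [1] has $(\alpha_1,\alpha_2,\alpha_3)=(0.3\pi,1.5,0.9)$. Evaluating the formulas gives $\tau_*\approx3.43$ s, $\kappa\approx0.313$ and $\varrho\approx10.3$. Even with unlimited time, the worst-case energy grows at an asymptotic rate of about a factor of $105$ per HDV.

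### B. Several CAVs

**Corollary 2.** Consider $N$ vehicles led by a CAV, in which every CAV acceleration is an input and the HDVs are identical and satisfy (1). Let $n\ge2$ be the length of the longest run of HDVs. For $T\ge1$, the control energy $E$ of the whole string satisfies

$$\log E=2nI(T/n)+O(\log N).$$

*Proof.* Passing to position errors changes $\log E$ by $O(\log N)$. In these coordinates the Gramian is block diagonal, with one FD-LCC block for each CAV. Blocks with at most one HDV have bounded energy for $T\ge1$. Apply Theorem 3 to the others, and note that $kI(T/k)$ increases with $k$. ∎

Thus the energy can be kept polynomial in $N$ by a suitable choice of horizon exactly when the longest run of HDVs has length $O(\log N)$.

## VI. Conclusions

We have strengthened the controllability theorem for linearized LCC to an energy law with matching upper and lower rates. It covers identical drivers and well-mixed driver types without cancellation, as well as independent drivers with a bounded, compactly supported density. The poles of the drivers determine the critical horizon, while the energy rate also depends on their zeros.

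Several questions remain open. We have not identified the polynomial factor in Corollary 1. At intermediate horizons, a closed form for $V_\tau$ is proved only when $\alpha_2^2\ge3\alpha_1$; otherwise it is specified by the obstacle problem. The cost of returning a perturbed string to equilibrium is a different quantity and is not treated here. Reaction delays and safety constraints also require separate analysis.

## Appendix: Proof of Lemma 2

The measure $\nu$ has mass two and is invariant under conjugation. For $b>0$, write $r=r(z)$ and $r_\lambda=r(\lambda)$, so that $\operatorname{Re}r_\lambda>0$. Let $U$ denote the expression given for $V_\tau$ in (8), for now with arbitrary $b,\tau>0$.

### A. A Lower Bound

The function $U$ is harmonic off the slits $\{\mathrm i\omega:|\omega|\ge b\}$. On the imaginary axis, conjugation symmetry gives $\ell=\frac12\int\log|r_\lambda^2-r^2|\,d\nu$. Hence, on that axis,

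$$U-\Psi_\tau=\frac12\int\log\left|\frac{r_\lambda+r}{r_\lambda-r}\right|d\nu-\frac\tau2\operatorname{Re}r. \tag{23}$$

On either side of a slit, $r$ is imaginary, so (23) vanishes by the same symmetry. Thus $U$ is continuous on $\mathbb C$ and equals $\Psi_\tau$ on the slits.

At infinity, $r-z\to0$ in the right half-plane and $r+z\to0$ in the left. Therefore $U-\Psi_\tau\to0$. The minimum principle on the slit plane shows that every superharmonic majorant of $\Psi_\tau$ is at least $U$. Consequently,

$$V_\tau\ge U\qquad\text{for every }b>0. \tag{24}$$

### B. Statement 4

Assume $\alpha_2^2\ge3\alpha_1$. Then $(\alpha_1+\omega^2)/|\gamma(\mathrm i\omega)|^2\le1/\alpha_1$, so $\tau_*=\theta(0)$. The function $b\mapsto2\int d\nu/r_\lambda$ is real and continuous. It equals $\theta(0)$ at $b=0$ and tends to zero as $b\to\infty$. We may therefore choose $b$ as in (8).

The assumption also gives $|\arg(-\lambda)|\le\pi/6$ on $\Lambda$. Hence $|\arg r_\lambda|\le\pi/6$ and $|\arg(\lambda^2+\omega^2)|\le\pi/3$, so

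$$J(\omega):=\int\frac{d\nu}{r_\lambda(\lambda^2+\omega^2)}\ge0.$$

Between the slits, $r=\sqrt{b^2-\omega^2}\in[0,b]$. Expression (23) vanishes at $r=0$, and its derivative in $r$ is $r^2J(\omega)\ge0$. Thus $U\ge\Psi_\tau$ on the imaginary axis. The minimum principle extends this inequality to both half-planes.

The function $U+\frac\tau2\operatorname{Re}z$ is even in $\operatorname{Re}z$. Off the slits, it is the real part of an analytic function with derivative

$$-z\int\frac{d\nu}{r_\lambda(r+r_\lambda)}.$$

This derivative is locally bounded and continuous up to each side of the slits. On the right side, its real part is $-|\omega|\sqrt{\omega^2-b^2}\,J(\omega)$.

The distributional Laplacian of $U$ is therefore supported on the slits, with density $-2|\omega|\sqrt{\omega^2-b^2}\,J(\omega)\le0$. So $U$ is a superharmonic majorant, and (24) gives $U=V_\tau$.

### C. Statement 3

Taking $b=4/\tau$ in (24) gives $V_\tau\ge2\log\frac8{e\tau}-C\tau$ for small $\tau$ and $|z|\le R$.

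For the upper bound, note that $|\gamma(z)|\le|z+R|^2$ on the imaginary axis, because the roots of $\gamma$ have modulus at most $R$ and are real or conjugate. The maximum principle extends this inequality to the right half-plane. Thus $\Psi_\tau$ is at most the obstacle associated with $\nu=2\delta_{-R}$.

Statement 4 applies to that measure when $\tau<4/R$, with $b^2=16/\tau^2-R^2$. It gives

$$V_\tau(z)\le2\log|r+4/\tau|-\frac\tau2\operatorname{Re}(z+r)\qquad(z\in\mathbb C).$$

For $|z|\le R$, the right side is $2\log\frac8{e\tau}+O(\tau)$ as $\tau\to0$.

Since $\Psi_\tau$ is nonincreasing in $\tau$, so is $V_\tau$. Together with $V_\tau\ge\Psi_\tau$, this proves finiteness for every $\tau$ and extends the estimate to $(0,\bar\tau]$.

### D. Statements 1 and 2

The obstacle $\Psi_\tau$ is $(C+\tau)$-Lipschitz. If $F$ is a superharmonic majorant, then so is $F(\cdot+h)+(C+\tau)|h|$. Taking infima shows that $V_\tau$ has the same Lipschitz bound.

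The continuous function $V_\tau$ inherits the super-mean-value inequality from the majorants, and is therefore superharmonic. It is convex in $\tau$ because $\Psi_\tau$ is affine in $\tau$ and convex combinations preserve superharmonicity. This proves Statement 1.

Finally, $\Psi_\tau$ is harmonic in each open half-plane. Its normal derivative jumps by $\theta(\omega)-\tau$ across the imaginary axis. Thus $\Psi_\tau$ is superharmonic exactly when $\tau\ge\tau_*$, and then $V_\tau=\Psi_\tau$.

Suppose that $\tau<\tau_*$. Since $\Psi_\tau+\frac\tau2\operatorname{Re}z$ is even in $\operatorname{Re}z$, so is $V_\tau-\Psi_\tau$. This difference is nonnegative, continuous, and superharmonic in the open left half-plane. If it vanished at a point there, the minimum principle and symmetry would make it vanish everywhere. Then $\Psi_\tau$ would be superharmonic, a contradiction. This proves Statement 2. ∎
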